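# CONVERGENCE OF THE ITERATES AND MULTIPLIERS OF A PRIMAL-DUAL INTERIOR POINT NONMONOTONE TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a modification of the primal-dual nonmonotone trust region method of Gu and Zhao for nonconvex programs with equality and inequality constraints. A small anchor term is added to the merit function, and the barrier parameter is driven to zero by an explicit short-step rule. We assume that the data are twice continuously differentiable and subanalytic (for instance, real-analytic) and that the primal iterates are bounded. We prove that the whole sequence of iterates and normalized multipliers converges. No constraint qualification, isolation of solutions or uniqueness of multipliers is required. If the limit is feasible, it satisfies a second-order Fritz John condition with the limiting multiplier. Otherwise it is a Fritz John point for minimizing the constraint violation. At a feasible limit satisfying the Mangasarian–Fromovitz condition, the multipliers converge without normalization. An example shows that convergence can fail if a logarithmic factor is removed from the parameter rule.

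AMS Mathematics Subject Classification: 90C30, 90C51, 65K05.

Key words and phrases: primal-dual method, interior point method, nonmonotone trust region method, convergence of multipliers, second-order conditions.

## 1. Introduction

Multistage asset liability models lead to large nonlinear programs, for which interior point methods are a standard tool [15]. If assets or portfolio restrictions are redundant, the optimal decisions and their shadow prices need not be unique. It is then natural to ask whether the decisions and prices produced by an algorithm settle down at all. We consider this question for the general problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ (i\in E),\qquad c_i(x)\ge0\ (i\in I).\tag{1}$$

Here $E$ and $I$ partition $\{1,\dots,m\}$, the functions $f$ and $c$ are of class $C^2$, and $J(x)$ is the Jacobian of $c$. Put $P(x)=\frac12\|c_E(x)\|^2$. For $\mu>0$, the penalty-barrier function of Forsgren and Gill [13] is

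$$
\begin{aligned}
Q^\mu(x,\lambda)={}&f(x)+\frac{P(x)}\mu-\mu\sum_{i\in I}\ln c_i(x)+\frac1{2\mu}\sum_{i\in E}(c_i(x)+\mu\lambda_i)^2\\
&+\mu\sum_{i\in I}\Big(\frac{c_i(x)\lambda_i}{\mu}-1-\ln\frac{c_i(x)\lambda_i}{\mu}\Big).
\end{aligned}\tag{2}
$$

Its domain is $\Omega=\{\nu=(x,\lambda):c_I(x)>0,\ \lambda_I>0\}$, and we set $Q^\mu=+\infty$ elsewhere.

Gertz and Gill [14] minimize (2) by a monotone trust region method. Gu and Zhao [18] give a nonmonotone version that uses an averaged reference value [17, 24]. Their main results concern the inner iteration. If the primal iterates stay in a compact set, the gradient of $Q^\mu$ tends to zero. If the model Hessians are also asymptotically exact, the upper limit of the least eigenvalue of $\nabla^2Q^\mu$ is nonnegative. Their step length estimate assumes uniformly positive definite model Hessians. They do not prove convergence of the iterates themselves, and they leave open the choice of $\mu$ and the convergence of the outer iteration.

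Three lines of work bear on these questions.

- Second-order results for penalty, augmented Lagrangian and barrier methods are available under weak constraint qualifications or in Fritz John form [1, 2, 19]. They describe limit points or approximate solutions.
- For subanalytic or semialgebraic data, the Kurdyka–Łojasiewicz inequality [20] gives convergence of whole sequences to first-order points. Bolte and Pauwels [6] treat SQP methods under a constraint qualification. Recent work covers a quadratic penalty method [22] and variable smoothing [21]. Bolte, Sabach and Teboulle [7] also obtain convergence of the multipliers, under a regularity condition that makes the constraint Jacobian surjective.
- Exact central paths are known to converge under suitable hypotheses [5, 16]. The iterates of an algorithm for a nonconvex problem, however, need not follow one such path.

Our purpose is to prove convergence of both the iterates and the normalized multipliers as $\mu\to0$, with a second-order condition at a feasible limit and with no constraint qualification. We assume subanalytic data and bounded primal iterates, and we drop positive definiteness. To our knowledge, convergence of the multipliers is new for general nonconvex programs of this class even under the Mangasarian–Fromovitz constraint qualification (MFCQ), which permits a continuum of multipliers. The result is for a modified method, which uses exact Hessians, an anchor term and a specific rule for $\mu$.

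Several ideas are borrowed. The anchor is a smoothed form of the perturbation in Ekeland's principle [12]. Bounding nearly critical values by joining nearly critical points with short paths is the idea behind Yomdin's quantitative Sard theorem [23]. Our use of definable curves follows Kurdyka [20], and is related to the finite length theorem for sweeping processes in [8]. The second-order condition is of the type introduced by Arutyunov [4].

Section 2 states the algorithm. Section 3 contains the convergence theorems and the example. Section 4 collects some remarks.

## 2. Nonmonotone trust region algorithm

Norms are Euclidean unless a subscript is shown, and $\zeta_{\min}$ denotes the least eigenvalue. For $\nu=(x,\lambda)$ define

$$\Lambda=\sqrt{1+\|\lambda\|^2},\qquad \Phi(\nu)=\Big(x,\frac1\Lambda,\frac\lambda\Lambda\Big).$$

The last two blocks of $\Phi$ form a unit vector, which is the Fritz John normalization of $\lambda$.

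Outer iterations are numbered by $k\ge k_0\ge3$. Set

$$\omega_k=\frac1{\ln k},\qquad r_k=\frac{\omega_k^2}{k}.$$

During outer iteration $k$ the method keeps an *anchor* $a\in\Omega$ and works with the merit function

$$F(\nu)=Q^{\mu_k}(\nu)+\mu_k\omega_kR_a(\nu),\qquad R_a(\nu)=\sqrt{\|\Phi(\nu)-\Phi(a)\|^2+r_k^2}.\tag{3}$$

Thus $F$ always refers to the current $k$ and $a$. With $g=\nabla F(\nu)$ and $B=\nabla^2F(\nu)$, the trust region subproblem is

$$\phi^*=\min\{\phi(s)=g^Ts+\tfrac12s^TBs:\ \|s\|_T\le\Delta\}.\tag{4}$$

As in [14, 18], $\|s\|_T^2=s^TTs$ with $T=\operatorname{diag}(I_n,W)$. The matrix $W$ is diagonal, with entries $\mu_k$ for $i\in E$ and $c_i(x)/\lambda_i$ for $i\in I$.

**Algorithm 1**

*Step 1.* Choose $\nu\in\Omega$, $k_0\ge3$, $\mu_{k_0}\in(0,1]$, $\Delta_0>0$, $\tau,\varpi\in(0,1)$, $\eta\in[0,1)$ and $0<\sigma_1<1\le\sigma_2$. Set $k:=k_0$ and $\nu^{k_0-1}:=\nu$.

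*Step 2.* Set $a:=\nu$, $\Delta:=\Delta_0$ and $D:=F(\nu)$.

*Step 3.* Compute $g$ and $B$. Go to Step 7 if
$$\|g\|\le\mu_k\omega_k/\Lambda^2\quad\text{and}\quad\zeta_{\min}(B)\ge-\mu_k.\tag{5}$$

*Step 4.* Find $s$ with $\|s\|_T\le\Delta$ and $\phi(s)\le\tau\phi^*$.

*Step 5.* If $D-F(\nu+s)\ge-\varpi\phi(s)$, the step is successful: set $\nu:=\nu+s$ and choose a new radius in $[\Delta,\sigma_2\Delta]$. Otherwise choose any $\alpha\in[0,1]$ with $F(\nu+\alpha s)\le D$, and set $\nu:=\nu+\alpha s$ and $\Delta:=\sigma_1\Delta$.

*Step 6.* If $\|\Phi(\nu)-\Phi(a)\|\ge r_k$, set $a:=\nu$ and then $D:=F(\nu)$. Otherwise set $D:=\eta D+(1-\eta)F(\nu)$. Go to Step 3.

*Step 7.* Set $\nu^k=(x^k,\lambda^k):=\nu$ and
$$\mu_{k+1}:=\frac{\mu_k}{1+h_k},\qquad h_k=\frac{\omega_k^2}{\sqrt{k\,(1+\|c_E(x^k)\|^2/\mu_k^2)}}.\tag{6}$$
Increase $k$ by one and go to Step 2.

In Step 5, $\alpha$ may be found by nonmonotone backtracking as in [18]. The value $\alpha=0$ is always admissible, by Lemma 1 below. By *the iterates* we mean all successive values of $\nu$, over all outer iterations.

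## 3. Global convergence

We make two assumptions.

**Assumption A.** The primal iterates lie in a closed ball $K$.

**Assumption B.** The restrictions of $f$ and $c$ to every closed ball are globally subanalytic.

Assumption B holds if each of the $C^2$ functions $f,c_i$ is real-analytic or semialgebraic. Below, $C$ and $\kappa$ are positive constants that may change from line to line.

We first analyze a single outer iteration.

**Lemma 1.** *Whenever Step 3 is entered, $F(\nu)\le D\le F(a)$. Every iterate $\nu$ computed with anchor $a$ satisfies*
$$Q^{\mu_k}(\nu)+\mu_k\omega_k(R_a(\nu)-r_k)\le Q^{\mu_k}(a).\tag{7}$$
*If Step 6 moves the anchor from $a$ to $a'$, then*
$$Q^{\mu_k}(a')+\tfrac13\mu_k\omega_k\|\Phi(a')-\Phi(a)\|\le Q^{\mu_k}(a).\tag{8}$$

*Proof.* When an anchor is set, $F(\nu)=D=F(a)$. Since $\phi(s)\le0$, Step 5 produces a point with $F(\nu)\le D$. Averaging in Step 6 preserves this inequality and does not increase $D$. This proves the first assertion and (7). For (8), use $\sqrt{d^2+r^2}-r\ge(\sqrt2-1)d\ge d/3$ for $d\ge r$. □

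**Lemma 2.** *Under Assumption A, every outer iteration ends after finitely many steps.*

*Proof.* Suppose that outer iteration $k$ does not end. By Lemma 1 its iterates lie in
$$\mathcal L=\{\nu\in\Omega:x\in K,\ Q^{\mu_k}(\nu)\le Q^{\mu_k}(\nu^{k-1})\}.$$
Each summand of (2) is bounded below for $x\in K$, so each is bounded above on $\mathcal L$. Hence $\lambda$ is bounded on $\mathcal L$, and $c_I(x)$ and $\lambda_I$ are bounded away from zero. Thus $\mathcal L$ is a compact subset of $\Omega$.

By (8), each move of the anchor lowers $Q^{\mu_k}(a)$ by at least $\mu_k\omega_kr_k/3$. So the anchor, and with it $F$, is eventually fixed.

On $\mathcal L$ the matrices $B$, $T$ and $T^{-1}$ are bounded. Since (5) fails, either $\|g\|$ exceeds a fixed positive number or $\zeta_{\min}(B)<-\mu_k$. A step along $-g$, or along a suitably signed eigenvector, gives
$$-\phi(s)\ge-\tau\phi^*\ge\kappa\min\{\Delta^2,1\}.$$
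Also $F(\nu+s)-F(\nu)-\phi(s)=o(\Delta^2)$ as $\Delta\to0$, uniformly on $\mathcal L$. Since $D\ge F(\nu)$, every step with a sufficiently small radius is successful.

Therefore $\Delta$ stays bounded away from zero and infinitely many steps are successful. Each lowers $D$ by at least a fixed positive amount. This contradicts $D\ge\min_{\mathcal L}F$. □

From now on we write $t_k=1/\mu_k$ and $G(t,\nu)=tQ^{1/t}(\nu)$. If $a_0=\nu^{k-1},a_1,\dots,a_q$ are the anchors of outer iteration $k$, put
$$\ell_k=r_k+\sum_{l=1}^{q}\|\Phi(a_l)-\Phi(a_{l-1})\|.$$
By Step 6, every iterate $\nu$ of that outer iteration satisfies
$$\|\Phi(\nu)-\Phi(\nu^{k-1})\|\le\ell_k.\tag{9}$$
By (7) and (8),
$$G(t_k,\nu^k)+\tfrac13\omega_k(\ell_k-r_k)\le G(t_k,\nu^{k-1}).\tag{10}$$
Our aim is to show that $\sum\ell_k<\infty$.

The derivative $\Phi'(\nu)$ is injective. Its $x$-block is the identity, and the singular values of its $\lambda$-block lie in $[\Lambda^{-2},\Lambda^{-1}]$. For $b=(b_x,b_\lambda)$ define
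$$\|b\|_\nu=\min\{\|w\|:\Phi'(\nu)^Tw=b\}.$$
Then, for every vector $s$,
$$\|b_x\|\le\|b\|_\nu,\quad \Lambda\|b_\lambda\|\le\|b\|_\nu\le\Lambda^2\|b\|,\quad |b^Ts|\le\|b\|_\nu\|\Phi'(\nu)s\|.\tag{11}$$
Let $\nabla G$ denote the gradient with respect to $\nu$. Since $\|\nabla R_a(\nu)\|_\nu\le1$, the test (5) gives
$$\|\nabla G(t_k,\nu^k)\|_{\nu^k}\le2\omega_k.\tag{12}$$
For large $k$, the pair $(t_k,\nu^k)$ therefore lies in
$$Z=\{(t,\nu):t\ge1,\ \nu\in\Omega,\ x\in K,\ \|\nabla G(t,\nu)\|_\nu\le1\}.$$

We need a few identities. From (2),
$$G=tf+t^2P+S-\ln\Pi,\tag{13}$$
where
$$S=\tfrac12\sum_{i\in E}(tc_i+\lambda_i)^2+\sum_{i\in I}(tc_i\lambda_i-1),\qquad \Pi=\prod_{i\in I}tc_i^2\lambda_i.$$
The derivatives $q_i=\partial G/\partial\lambda_i$ are
$$q_i=tc_i+\lambda_i\quad(i\in E),\qquad q_i=tc_i-1/\lambda_i\quad(i\in I).\tag{14}$$
Direct differentiation gives
$$t\,\partial_tG=tf+2t^2P+\sum_{i\in E}(q_i-\lambda_i)q_i+\sum_{i\in I}\lambda_iq_i,\qquad \partial_t^2G=4P+\frac{|I|}{t^2}.\tag{15}$$
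On $Z$ we have $\Lambda|q_i|\le1$. Hence, uniformly on $Z$,
$$S=O(1),\qquad \partial_tG=f+2tP+O(1/t).\tag{16}$$

We say *definable* for globally subanalytic, and we use the following standard facts [9, 10, 11].

- Definability is preserved by first-order constructions, including derivatives and suprema. The logarithm restricted to a compact subinterval of $(0,\infty)$ is definable.
- A definable set is a finite disjoint union of $C^1$ cells. The fibers of a definable family have a uniformly bounded number of connected components. A definable family of nonempty sets has a definable selection.
- A definable function $\varphi(t)$ has a convergent Puiseux expansion for large $t$, and likewise near $0^+$, which can be differentiated term by term.

The last fact has these consequences as $t\to\infty$. We always have $t\varphi'=O(|\varphi|)$. If $\varphi=O(\ln t)$, then $\varphi$ is bounded. If a bounded $C^1$ function has a definable derivative, that derivative is $O(t^{-1-\theta})$ for some $\theta>0$.

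**Remark 3.1.** Let $Y\subset Z$ be definable, with nonempty fibers $Y_t$ for all large $t$, and let $\psi:Y\to\mathbb R$ be definable. A *curve in $Y$* is a definable map $t\mapsto\nu(t)\in Y_t$, defined for large $t$. If $\psi$ is bounded along every curve in $Y$, then it is uniformly bounded on $Y$ for large $t$. The same holds for the estimate "$O(t^{-1-\theta})$ for some $\theta>0$". To see this, select a curve along which $|\psi|\ge\min\{t,\frac12\sup_{Y_t}|\psi|\}$.

Under Assumption B the set $Z$ is definable, because $\nabla G$ contains no logarithms. The function $G$ itself need not be definable. The next lemma shows that on $Z$ it stays close to finitely many functions of $t$.

**Lemma 3.** *Under Assumption B there are $\bar t$, $C$, a rational $\theta\in(0,1)$, a partition of $Z\cap\{t\ge\bar t\}$ into definable sets $Z_1,\dots,Z_N$, constants $P_i$, and $C^2$ functions $v_i$ on $[\bar t,\infty)$ with the following properties. We have $v_{i+1}-v_i\to+\infty$ for $i<N$, and on $Z_i$:*

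*(a) $G-v_i$ is definable and $|G-v_i|\le C$;*

*(b) $|\partial_tG(t,\nu)-v_i'(t)|\le Ct^{-1-\theta}$;*

*(c) $|v_i''(t')|\le C(P(x)+t^{-2})$ for all $t'\in[t,2t]$;*

*(d) $|P(x)-P_i|\le Ct^{-1-\theta}$.*

*Proof.* We increase $\bar t$ and decrease $\theta$ finitely many times during the proof.

Decompose $Z$ into $C^1$ cells, with $t$ as first coordinate, and discard the cells on which $t$ is bounded. For large $t$, each remaining cell is the image of a product of a half-line and an open cube $(0,1)^d$ under a definable $C^1$ diffeomorphism that preserves $t$. Let $\bar\nu(t)$ correspond to the center of the cube, and put $v(t)=G(t,\bar\nu(t))$.

Join each point of a fiber to $\bar\nu(t)$ by the image of a segment in the cube. Along these paths, the coordinates of $\Phi$ form a definable family of uniformly bounded $C^1$ functions. They therefore have a uniformly bounded number of intervals of monotonicity. So the $\Phi$-images of the paths have uniformly bounded length. The paths stay in $Z$, and (11) gives $|G-v|\le C$ on the cell.

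By (13), $v'$ is definable. The difference of two such functions $v$ is therefore eventually monotone, so it is bounded or tends to $\pm\infty$. Merge the cells whose functions have bounded difference, keep one curve $\bar\nu$ and its function for each class, and order the classes. This gives the sets $Z_i$, the functions $v_i$ and the bound in (a). Fix $i$ and write $v=v_i$.

Let $\nu(t)$ be a curve in $Z_i$. The function $G(t,\nu(t))-v(t)$ is bounded and has a definable derivative, so that derivative is $O(t^{-1-\theta})$ for some $\theta>0$. The same is true of $\Phi(\nu(t))$. By (11),
$$\Big|\frac d{dt}G(t,\nu(t))-\partial_tG(t,\nu(t))\Big|\le\Big\|\frac d{dt}\Phi(\nu(t))\Big\|.$$
Thus (b) holds along each curve. Remark 3.1 makes it uniform.

Let $\bar f(t)$, $p(t)$, $\bar S(t)$, $\bar\Pi(t)$ be the values of $f,P,S,\Pi$ along $\bar\nu(t)$. By (13), the definable function $U=t(f-\bar f)+t^2(P-p)$ satisfies
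$$U=(G-v)-(S-\bar S)+\ln(\Pi/\bar\Pi).\tag{17}$$
Along every curve in $Z_i$ the right side is $O(\ln t)$, so $U$ is bounded along the curve. By Remark 3.1, $U$ is bounded on $Z_i$. Then (17) shows that $\ln(\Pi/\bar\Pi)$ is bounded, and hence definable. Using (17) again, $G-v$ is definable. This completes (a).

Applying (b) and (16) along $\bar\nu$ gives
$$v'=\bar f+2tp+O(1/t).\tag{18}$$
Applying them at an arbitrary point of $Z_i$ and subtracting (18) gives $U+t^2(P-p)=O(1)$. Consequently,
$$|P(x)-p(t)|\le Ct^{-2}\quad\text{on }Z_i.\tag{19}$$

Now differentiate $v=t\bar f+t^2p+\bar S-\ln\bar\Pi$. The last two terms have derivatives $O(1/t)$, so comparison with (18) yields
$$\bar f'+tp'=O(t^{-2}).\tag{20}$$
The remainder in (18) is definable, so its derivative is $O(t^{-2})$. Therefore
$$v''=\bar f'+2p+2tp'+O(t^{-2})=2p+tp'+O(t^{-2})=O(p+t^{-2}).$$
The function $p$ is eventually zero or asymptotic to a positive multiple of a power of $t$. Hence $p(t')\le Cp(t)$ for $t'\in[t,2t]$, and (c) follows from (19).

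Finally, $\bar f$ is bounded, so (20) gives $p'=O(t^{-2-\theta})$. Thus $p=P_i+O(t^{-1-\theta})$ for a constant $P_i$, and (19) gives (d). □

At points with a smaller gradient, the remainder $G-v_i$ is much more restricted.

**Lemma 4.** *In the setting of Lemma 3, fix $i$. There are a finite set $V\subset\mathbb R$ and $\vartheta>0$ such that, for all small $\varepsilon>0$,*
$$\operatorname{dist}\big(G(t,\nu)-v_i(t),V\big)\le\varepsilon^{1+\vartheta}$$
*whenever*
$$(t,\nu)\in Z_i,\qquad\|\nabla G(t,\nu)\|_\nu\le\varepsilon,\qquad t^{-\theta}\le\varepsilon^2.\tag{21}$$

*Proof.* Put $u=G-v_i$. Let $Y$ be the set of pairs $(\varepsilon,u(t,\nu))$ for which $0<\varepsilon<1$ and (21) holds. By Lemma 3(a), $Y$ is a bounded definable subset of the plane.

Let $\varphi$ be a definable function whose graph lies in $Y$ for small $\varepsilon$. Select definable $t(\varepsilon),\nu(\varepsilon)$ satisfying (21) with $u(t(\varepsilon),\nu(\varepsilon))=\varphi(\varepsilon)$. By (11) and Lemma 3(b),
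$$|\varphi'(\varepsilon)|\le\varepsilon\Big\|\frac d{d\varepsilon}\Phi(\nu(\varepsilon))\Big\|+Ct(\varepsilon)^{-1-\theta}|t'(\varepsilon)|.$$
Near zero, the bounded definable curve $\Phi(\nu(\varepsilon))$ has finite length, and $t(\varepsilon)$ tends monotonically to infinity. Integration gives
$$\varphi(\varepsilon)-\varphi(0^+)=o(\varepsilon)+O(t(\varepsilon)^{-\theta})=o(\varepsilon).\tag{22}$$

For small $\varepsilon$, the set $Y$ is a finite union of graphs and of bands between graphs. The graphs contained in $Y$ satisfy (22). Consider a band with boundaries $\varphi_1<\varphi_2$. If their limits at zero were different, the band would contain the graph of $\varepsilon\mapsto u_0+\varepsilon$ near zero for some constant $u_0$, contrary to (22). So the limits agree. Applying (22) to $(2\varphi_1+\varphi_2)/3$ and $(\varphi_1+2\varphi_2)/3$ shows that $\varphi_1$ and $\varphi_2$ also satisfy (22).

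Let $V$ consist of the limits at zero of these finitely many functions. By their Puiseux expansions, each error $o(\varepsilon)$ is at most $\varepsilon^{1+\vartheta}$ in absolute value near zero, for some $\vartheta>0$. □

We next bound the change in $G-v_i$ caused by one update of the barrier parameter.

**Lemma 5.** *Under Assumptions A and B, $t_k\ge\kappa\sqrt k/\ln^2k$. Moreover, there are numbers $e_k\ge0$ with $\sum e_k\ln(k+1)<\infty$ such that, if $k$ is large and $(t_k,\nu^k)\in Z_i$, then*
$$G(t_{k+1},\nu^{k+1})-v_i(t_{k+1})+\frac{\ell_{k+1}-r_{k+1}}{3\ln(k+1)}\le G(t_k,\nu^k)-v_i(t_k)+e_k.\tag{23}$$

*Proof.* By (6), the increment $\delta_k=t_{k+1}-t_k$ satisfies
$$\delta_k=\frac{\omega_k^2}{\sqrt{k\,(2P(x^k)+t_k^{-2})}}\le t_k.\tag{24}$$
Since $P$ is bounded on $K$, we have $\delta_k\ge\kappa\omega_k^2/\sqrt k$. Summing gives the lower bound on $t_k$.

Apply Taylor's theorem to $t\mapsto G(t,\nu^k)-v_i(t)$ on $[t_k,t_{k+1}]$. By (15), Lemma 3(b),(c) and (24), its increase is at most
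$$Ct_k^{-1-\theta}\delta_k+C(P(x^k)+t_k^{-2})\delta_k^2\le Ct_k^{-1-\theta}\delta_k+\frac{C}{k\ln^4k}=:e_k.$$
Together with (10) for the index $k+1$, this proves (23).

Finally, $\ln(k+1)\le Ct_k^{\theta/2}$ and $t_{k+1}\le2t_k$. Hence
$$\sum_k e_k\ln(k+1)\le C\int_1^\infty t^{-1-\theta/2}\,dt+C\sum_k\frac1{k\ln^3k}<\infty.\qquad\square$$

We can now prove convergence of the primal-dual sequence.

**Theorem 1.** *Suppose that Assumptions A and B hold. Then Algorithm 1 completes infinitely many outer iterations, $\mu_k\to0$, and*
$$\sum_k\|\Phi(\nu^k)-\Phi(\nu^{k-1})\|<\infty.$$
*There are $x^*\in\mathbb R^n$ and a unit vector $(y_0,y)\in\mathbb R^{1+m}$ such that, along the whole sequence of inner and outer iterates,*
$$x\to x^*,\qquad\frac{(1,\lambda)}{\sqrt{1+\|\lambda\|^2}}\to(y_0,y).$$

*Proof.* The first two assertions follow from Lemmas 2 and 5.

For large $k$, let $i_k$ be the index with $(t_k,\nu^k)\in Z_{i_k}$. By (23) and Lemma 3(a),
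$$v_{i_{k+1}}(t_{k+1})\le v_{i_k}(t_{k+1})+C.$$
Since $v_{i+1}-v_i\to+\infty$, we have $i_{k+1}\le i_k$ for large $k$. So $i_k$ is eventually equal to a fixed $i$.

Put $u_k=G(t_k,\nu^k)-v_i(t_k)$. By (12) and the lower bound on $t_k$, condition (21) holds with $\varepsilon=2\omega_k$ for large $k$. Thus
$$\operatorname{dist}(u_k,V)\le(2\omega_k)^{1+\vartheta}.$$
By (23), $u_{k+1}\le u_k+e_k$, and $e_k\to0$. As $V$ is finite, the element of $V$ nearest to $u_k$ is eventually nonincreasing in $k$. It is therefore eventually a constant $u^*$. With $w_k=u_k-u^*$ we obtain
$$|w_k|\le C(\ln k)^{-1-\vartheta}.\tag{25}$$

Multiplying (23) by $\ln(k+1)$ gives
$$\tfrac13(\ell_{k+1}-r_{k+1})\le\big[w_k\ln k-w_{k+1}\ln(k+1)\big]+w_k\ln\Big(1+\frac1k\Big)+e_k\ln(k+1).$$
The bracket telescopes, and $w_k\ln k\to0$ by (25). The second term is absolutely summable by (25), and the third is summable by Lemma 5. Since $\sum r_k<\infty$, it follows that $\sum\ell_k<\infty$. The remaining assertions follow from (9). □

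It remains to identify the limit. Let $\mathcal A=E\cup\{i\in I:c_i(x^*)=0\}$, let $J_{\mathcal A}$ consist of the corresponding rows of $J$, and put
$$\varrho=\lim_{\epsilon\downarrow0}\ \max_{\|x-x^*\|\le\epsilon}\operatorname{rank}J_{\mathcal A}(x)\le|\mathcal A|.$$

**Theorem 2.** *Under Assumptions A and B, the limit in Theorem 1 satisfies*
$$y_0\nabla f(x^*)=J(x^*)^Ty,\quad y_0\ge0,\quad y_I\ge0,\quad c_I(x^*)\ge0,\quad y_ic_i(x^*)=0\ \ (i\in I).\tag{26}$$

*(i) If $c_E(x^*)=0$, there is a subspace $\mathcal N\subset\ker J_{\mathcal A}(x^*)$ with $\dim\mathcal N\ge n-\varrho$ such that*
$$d^T\Big(y_0\nabla^2f(x^*)-\sum_{i=1}^my_i\nabla^2c_i(x^*)\Big)d\ge0\qquad\text{for all }d\in\mathcal N.\tag{27}$$

*(ii) If $c_E(x^*)\ne0$, then $y_0=0$, and $x^*$ is a Fritz John point for minimizing $P(x)$ subject to $c_I(x)\ge0$.*

*Proof.* Let $\Lambda_k=\sqrt{1+\|\lambda^k\|^2}$. Define $\pi_i^k=-c_i(x^k)/\mu_k$ for $i\in E$ and $\pi_i^k=\mu_k/c_i(x^k)$ for $i\in I$. By (11), (12) and (14),
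$$|\lambda_i^k-\pi_i^k|\le2\omega_k\quad(i\in E),\qquad|\lambda_i^k/\pi_i^k-1|\le2\omega_k\quad(i\in I).\tag{28}$$
Hence $\hat y^k=2\pi^k-\lambda^k$ satisfies $\hat y^k/\Lambda_k\to y$, and $c_i(x^k)\lambda_i^k=O(\mu_k)$ for $i\in I$. Moreover,
$$\nabla f(x^k)-J(x^k)^T\hat y^k=\nabla_xQ^{\mu_k}(\nu^k)=O(\mu_k\omega_k).$$
Dividing by $\Lambda_k$ and passing to the limit gives (26).

(i) We first show that the curvature of the anchor term in $x$ vanishes. Since $P(x^k)\to0$, Lemma 3(d) gives $P(x^k)\le Ct_k^{-1-\theta}$. Put $\beta=(1-\theta)/2\in(0,\frac12)$. By (6), $h_k\ge\kappa\omega_k^2k^{-1/2}t_k^{-\beta}$. As $h_k\le1$,
$$t_{k+1}^\beta-t_k^\beta\ge\kappa t_k^\beta h_k\ge\kappa\omega_k^2/\sqrt k.$$
Thus $t_k^\beta\ge\kappa\sqrt k/\ln^2k$. Because $\beta<\frac12$,
$$\mu_k\omega_k/r_k=(k\ln k)/t_k\to0.\tag{29}$$

Let $H_k=\nabla^2f(x^k)-\sum_i\hat y_i^k\nabla^2c_i(x^k)$. Differentiating (2) at $\nu^k$ gives
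$$\nabla_{xx}^2Q^{\mu_k}=H_k+\frac2{\mu_k}\sum_{i\in E}\nabla c_i\nabla c_i^T+2\mu_k\sum_{i\in I}\frac{\nabla c_i\nabla c_i^T}{c_i^2}.$$
Also $\nabla^2_{xx}R_a\preceq I_n/r_k$, and $c_i(x^k)$ is bounded away from zero for $i\notin\mathcal A$. Apply the eigenvalue test in (5) to vectors $(d,0)$ with $d\in\ker J_{\mathcal A}(x^k)$. This yields
$$d^TH_kd\ge-(C\mu_k+\mu_k\omega_k/r_k)\|d\|^2.\tag{30}$$

Pass to a subsequence along which these kernels have constant dimension, at least $n-\varrho$, and have convergent orthonormal bases. Let $\mathcal N$ be the span of the limiting basis. Then $\mathcal N\subset\ker J_{\mathcal A}(x^*)$. Dividing (30) by $\Lambda_k$ and using (29) proves (27).

(ii) By (28), $\lambda_E^k+t_kc_E(x^k)\to0$. Since $c_E(x^*)\ne0$, we have $\Lambda_k\ge\kappa t_k$ for large $k$. So $y_0=0$, and $y_E=-\gamma c_E(x^*)$ for a limit point $\gamma\ge0$ of $t_k/\Lambda_k$. Now (26) becomes
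$$\gamma\nabla P(x^*)=\sum_{i\in I}y_i\nabla c_i(x^*).$$
Here $(\gamma,y_I)\ne0$, because $\|y\|=1$. □

Under the usual qualifications, the conclusions take a more familiar form. The combination of MFCQ and constant rank below comes from [3].

**Corollary 1.** *Suppose that Assumptions A and B hold, and that $x^*$ is feasible and satisfies MFCQ. Then the whole sequence $(x,\lambda)$ converges to a KKT pair $(x^*,\lambda^*)$, and $\mu_k\le\exp(-\kappa\sqrt k/\ln^2k)$ for large $k$. If $J_{\mathcal A}$ also has constant rank near $x^*$, the Hessian of the Lagrangian at $(x^*,\lambda^*)$ is positive semidefinite on $\ker J_{\mathcal A}(x^*)$.*

*Proof.* MFCQ excludes $y_0=0$ in (26), so $\lambda\to\lambda^*=y/y_0$. By (28), $c_E(x^k)/\mu_k$ is bounded. Hence $h_k\ge\kappa\omega_k^2/\sqrt k$, which gives the bound on $\mu_k$. Under constant rank, a dimension count gives $\mathcal N=\ker J_{\mathcal A}(x^*)$. □

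Finally, we show that the factor $\omega_k^2=1/\ln^2k$ in (6) cannot be omitted.

**Proposition 1.** *Replace the numerator of $h_k$ in (6) by $1$. For any admissible $\Delta_0,\tau,\varpi,\eta,\sigma_1,\sigma_2$, and for suitable initial data, the resulting algorithm has a run on the linear program*
$$\min_{x\in\mathbb R^2}x_2\quad\text{s.t.}\quad x_2\ge0$$
*whose iterates are bounded and do not converge.*

*Proof.* Now $h_k=k^{-1/2}$. Take $k_0$ large and $\mu_{k_0}\le1/k_0$, so that $\mu_k\le1/k$ for all $k\ge k_0$. We construct a run in which outer iteration $k$ starts at $x_2=(1+h)\mu_k$ and $\lambda=1$, where $h=(k-1)^{-1/2}$. The test (5) fails there, since $\partial F/\partial x_2=2h/(1+h)>\mu_k$.

In the variable $z=x_2/\mu_k$, up to an additive constant,
$$G=z+z\lambda-2\ln z-\ln\lambda.$$
Its minimizer is $(1,1)$, with Hessian $\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Consider its quadratic Taylor model at $(1+h,1)$. The largest model decrease, the model decrease for the step $(-h,0)$, and the actual decrease for that step are all $h^2(1+O(h))$.

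At the anchor, $R_a$ has zero gradient and Hessian $\Phi'^T\Phi'/r_k\succeq0$. Hence $-\phi^*\le\mu_kh^2(1+O(h))$. Choose
$$s=(\pm d_k,-h\mu_k,0),\qquad d_k=h\sqrt{(1-\tau)r_k/\omega_k}=h\sqrt{\frac{1-\tau}{k\ln k}}.$$
Since $\mu_k^2\omega_k/r_k\le(\ln k)/k$, we obtain
$$-\phi(s)=\mu_kh^2\Big(\frac{1+\tau}2+o(1)\Big).$$
The inequality $R_a(\nu+s)-r_k\le\|s\|^2/(2r_k)$ gives a lower bound of the same form for $D-F(\nu+s)$.

If $k_0$ is large, then for every $k\ge k_0$ the step $s$ is admissible in Step 4 and successful in Step 5, and $d_k\ge r_k$. So the anchor moves to the new point, where $x_2=\mu_k$ and $\lambda=1$. There $\nabla F=0$ and $\nabla^2F\succeq0$. The outer iteration ends, and the next one starts in the required form.

We have $d_k\to0$ and $\sum d_k=\infty$. The signs can therefore be chosen so that $x_1$ stays bounded and crosses $[-1,1]$ infinitely often. □

## 4. Concluding remarks

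For $C^2$ subanalytic data and bounded primal iterates, the anchored method converges in both the primal variables and the normalized multipliers. A feasible limit satisfies the second-order condition (27) without any constraint qualification. This answers, for the modified method, the question on the outer iteration left open in [18].

The results have limits. They do not assert convergence of the unmodified method of [18]. Condition (27) concerns a subspace, not the whole critical cone. The rule (6) reduces $\mu$ more slowly than the geometric rules used in practice, and Proposition 1 shows that Algorithm 1 needs a restriction of this kind. We do not know whether another method can combine geometric reduction of $\mu$ with convergence of nonunique multipliers in the same generality. We have not carried out numerical tests.
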